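# The Cost of Exact Mapper in High Lens Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mapper algorithm summarizes a dataset by covering the image of a lens $f\colon X\to\mathbb R^k$ with a grid of overlapping cubes. One point can lie in $2^k$ cubes, so scalable implementations discard cubes or change the cover. We study the cost of keeping the whole cover, for fixed overlap and growing $k$. With the usual grid, anchored at the bounding box, deciding whether the single-linkage Mapper complex has a loop is NP-hard, even for linear lenses of rank two. The picture changes if each axis of the grid is shifted independently at random. For lens images of bounded diameter and doubling dimension $d$, the expected number of distinct cover sets is then $2^{O(k^{d/(d+1)})}$. A simple algorithm lists them all within this expected time, up to a factor linear in $|X|$. The exponent becomes $d/(d+2)$ for images in a uniformly smooth $d$-dimensional patch and $(d-1)/(d+1)$ for images in a $d$-dimensional affine subspace. For every integer $d\ge2$ and rational overlap, all three exponents are attained. Under the randomized Exponential Time Hypothesis they are also optimal for computing just the first Betti number.

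## 1 Introduction

Mapper (Singh et al., 2007) is one of the main exploratory tools of Topological Data Analysis. It covers the image of a lens with overlapping sets, clusters the preimage of each set, and returns the nerve of the clusters. The usual choice is the *standard cubical cover*, whose uniform overlap underlies results on parameter selection (Carrière et al., 2018).

The number of cubes grows exponentially with the lens dimension $k$. The common response is to use another cover, such as balls around a net (Dey et al., 2016; Dłotko, 2019; Bulauan and Manzanares, 2026) or thickened Voronoi cells (Carrière and Michel, 2022). Our starting point is the work of Anonymous (n.d.), who keep the cubes and select some of them with a greedy procedure called *proximity-net*. For a lens image $Y$ of doubling dimension $d$, with $n$ intervals per axis and overlap $p$, they show that some subcover has at most $(2n(2-p)/p)^d$ sets. For the full cover their Corollary 1 gives

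$$|\mathcal{CC}_Y^{n,p}|\le 3^k\left(2n\,\frac{2-p}{p}\right)^{d}.$$

This leaves two questions.

1. How large is the full cover? The authors point out that the factor $3^k$ is crude, and leave open how a better factor would depend on the data.
2. Can the topology of the standard Mapper be obtained without exponential cost in $k$, through a subcover or in any other way?

In this work we answer both in the worst case. For the usual grid, *anchored* at the bounding box of $Y$, the answers are negative (Theorem 4). For any rational $p\le1/2$, a linear lens of rank two can produce $2^k$ distinct cover sets. With single-linkage clustering, it is NP-hard to tell whether the Mapper complex has the homotopy type of a point or of a circle. Under the Strong Exponential Time Hypothesis, the base $2$ of brute force is optimal.

Our main result is that exponential growth in $k$ depends on the alignment of the grid with the data. Suppose each axis receives an independent uniform offset. No cube is discarded, and widths and overlaps stay the same. For fixed overlap and bounded diameter, the expected number of distinct cover sets is then $2^{O(k^\theta)}$, whatever the number of points (Theorem 1):

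| The lens image lies in | $\theta$ | Exponent for $d=2$ |
|---|---|---|
| a set of doubling dimension $d$ | $d/(d+1)$ | $k^{2/3}$ |
| a $d$-dimensional patch with bounded first and second derivatives | $d/(d+2)$ | $k^{1/2}$ |
| a $d$-dimensional affine subspace | $(d-1)/(d+1)$ | $k^{1/3}$ |

For any deterministic polynomial-time clustering, all Mapper nodes and the Betti numbers of any fixed degree can be computed exactly in expected time $2^{O(k^\theta)}$ times a polynomial (Theorem 2). For integer $d\ge2$ and rational $p$, the count is attained in each row (Theorem 3). Under the randomized Exponential Time Hypothesis, no algorithm computes the first Betti number in expected time $2^{o(k^\theta)}$ times a polynomial (Theorem 5). These results are asymptotic in $k$. We have not optimized constants, and we report no experiments.

Several ingredients come from earlier work. Randomly shifted grids are standard in approximation algorithms (Arora, 1998) and have been used to approximate Rips filtrations (Choudhary et al., 2021). We use the entropy estimates of Kolmogorov and Tikhomirov (1959) and Bronshtein (1976). The exponent $(d-1)/(d+1)$ also governs the number of convex lattice polytopes (Bárány and Vershik, 1992). Our reduction adapts the one for paths avoiding forbidden pairs (Gabow et al., 1976).

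Homology is known to be NP-hard for clique complexes and for complexes given by their facets (Adamaszek and Stacho, 2016; Russold, 2026). There the degree is part of the input, whereas here hardness occurs in degree one. We know of no earlier subexponential bound for the full cubical cover, or earlier hardness result for its Mapper complex.

## 2 Preliminaries

We write $\|\cdot\|$ for the $L_\infty$-norm, $|\cdot|$ for the Euclidean norm, and $B(y,r)$ for a closed $L_\infty$-ball. Subsets of $\mathbb R^k$ carry the $L_\infty$-distance.

**Definition 1.** *A metric space $K$ has doubling dimension at most $d$ if each closed ball of $K$ is covered by at most $2^d$ closed balls of $K$ of half the radius.*

**Proposition 1** (Bronshtein, 1976). *Let $d\ge2$. There is a constant $C_d$ such that, for $0<\eta\le1$:*

- *the convex $1$-Lipschitz functions $[-1,1]^d\to[-1,1]$ can be covered by at most $\exp(C_d\eta^{-d/2})$ balls of radius $\eta$ in the supremum norm;*
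- *the nonempty compact convex subsets of the Euclidean unit ball of $\mathbb R^d$ can be covered by at most $\exp(C_d\eta^{-(d-1)/2})$ balls of radius $\eta$ in the Hausdorff distance.*

### 2.1 Mapper algorithm

Let $X$ be a dataset of $N$ points, let $f\colon X\to\mathbb R^k$ be a lens, and put $Y=f(X)$. Given a cover of $Y$, a clustering rule partitions the preimage of each cover set. We assume that the rule is deterministic and depends only on the set being clustered.

The clusters are the *nodes*, and their nerve is the *Mapper complex* $\mathcal M$. Its $1$-skeleton is the Mapper graph. We write $\beta_q$ for the rational Betti numbers of $\mathcal M$. Under *single linkage*, two points are joined when their distance is at most a given radius, and the clusters of a set are the components of the graph it induces.

**Proposition 2** (Dowker, 1952). *The complex $\mathcal M$ is homotopy equivalent to the complex $\Delta$ on the vertex set $X$ whose simplices are the nonempty subsets of clusters.*

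In particular, listing a cover set several times does not affect the homotopy type. We also use the Nerve Theorem in the following form (Björner, 1995). If a finite complex is covered by subcomplexes all of whose nonempty intersections are contractible, then it is homotopy equivalent to the nerve of that cover.

### 2.2 Standard Cubical Cover

Fix an overlap $p\in(0,1)$. We choose units in which consecutive intervals are translates by $1$. Each interval then has length $w$ and adjacent intervals overlap in length $2a$, where

$$w=\frac1{1-p},\qquad a=\frac{w-1}{2}.$$

**Definition 2.** *For an offset $u\in\mathbb R^k$, the intervals of axis $i$ are*

$$I_{i,j}=(u_i+j-a,\;u_i+j+1+a),\qquad j\in\mathbb Z.$$

*A cube is a product of one interval from each axis. The shifted cubical cover is*

$$\mathcal{CC}^u(Y)=\{Q\cap Y\mid Q\text{ a cube}\}\setminus\{\emptyset\}.$$

*A random offset is uniform on $[-1/2,1/2)^k$ and independent of the data.*

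The *anchored* cover $\mathcal{CC}^{n,p}_Y$ of Anonymous (n.d.) is obtained by rescaling each coordinate to have minimum $0$ and maximum $n$, then taking $u=0$ and $0\le j<n$. As in their definition, a cover is a family of subsets of $Y$, so cubes containing the same points count once.

### 2.3 Low-Dimensional Lens Images

**Definition 3.** *We consider three models for $Y$, each with an exponent $\theta$.*

- ***(D)*** *$Y$ lies in a set $K\subseteq\mathbb R^k$ of doubling dimension at most $d$, where $d\ge1$. Here $\theta=d/(d+1)$.*
- ***(S)*** *$Y\subseteq F([-1,1]^d)$, where $d\ge2$ and, for some $\Lambda\ge1$, each $\nabla F_i$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in the Euclidean norm. Here $\theta=d/(d+2)$.*
- ***(A)*** *$Y$ lies in an affine subspace of dimension at most $d$, where $d\ge2$ is an integer. Here $\theta=(d-1)/(d+1)$.*

Model (D) allows $K=Y$. Model (A) holds for every linear lens of rank at most $d$.

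### 2.4 Complexity Assumptions

The randomized Exponential Time Hypothesis (rETH) states that, for some $\zeta>0$, no bounded-error randomized algorithm solves 3-SAT on $m$ variables in time $O(2^{\zeta m})$. The Strong Exponential Time Hypothesis (SETH) states that, for every $\eta\in(0,1)$, there is a $q$ for which $q$-SAT has no $O((2-\eta)^m)$ algorithm. See Impagliazzo and Paturi (2001) and Dell et al. (2014).

In the hardness results, the input lists rational points, their rational lens values and a linkage radius. Binary digits of a random offset are read on demand. We write $\mathrm{poly}$ for a polynomial in the input length.

## 3 The Full Cubical Cover in Higher Dimensions

The idea of the upper bound is to describe a cover set only by the facets it needs. A coarse picture of the set determines approximately where each such facet lies. A random grid has few facets near those positions, so few sets share the same coarse picture.

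For $\ell=(i,\sigma)\in\{1,\dots,k\}\times\{\pm1\}$, put $h_\ell(y)=\sigma y_i$ and $T_\ell=\sigma u_i+a+\mathbb Z$.

**Definition 4.** *A system $(\Sigma,t)$ consists of a set $\Sigma$ of indices $\ell$, possibly empty, and a threshold $t_\ell\in T_\ell$ for each $\ell\in\Sigma$. Its box is*

$$\{y\mid h_\ell(y)<t_\ell\text{ for all }\ell\in\Sigma\}.$$

*For $Z\subseteq\mathbb R^k$, let $\Pi(Z)$ be the family of nonempty intersections of $Z$ with boxes.*

Every cube is a box, and so is every set obtained by choosing intervals on only some of the axes.

**Lemma 1.** *Let $\epsilon>0$ and a finite set $\mathcal T\subseteq\mathbb R^{2k}$ be fixed independently of $u$. Call a system close if some $\tau\in\mathcal T$ satisfies $|t_\ell-\tau_\ell|\le\epsilon$ for all $\ell\in\Sigma$. For a random offset, the expected number of close systems is at most $|\mathcal T|e^{6k\epsilon}$.*

*Proof.* Fix $\tau$, and let $\nu_\ell$ be the number of points of $T_\ell$ in $[\tau_\ell-\epsilon,\tau_\ell+\epsilon]$. Exactly $\prod_\ell(1+\nu_\ell)$ systems are close to $\tau$.

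The variable $\nu_\ell$ has mean $2\epsilon$ and almost surely equals $\lfloor2\epsilon\rfloor$ or $\lfloor2\epsilon\rfloor+1$. Its variance is therefore at most $2\epsilon$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[(1+\nu_{(i,+1)})(1+\nu_{(i,-1)})\big]\le(1+2\epsilon)^2+2\epsilon\le e^{6\epsilon}.$$

Different axes are independent. Multiply over $i$ and sum over $\tau$. ☐

**Definition 5.** *Let $Z\subseteq\mathbb R^k$ be finite and nonempty. An envelope on $Z$ is a function $g=\max_{\ell\in\Sigma}(h_\ell-t_\ell)$, with $\Sigma\neq\emptyset$ and arbitrary real $t_\ell$, such that $\min_Zg\le0\le\max_Zg$.*

The class of envelopes is nonempty and does not depend on $u$.

**Lemma 2.** *If the envelopes on $Z$ can be covered by $\mathcal N$ balls of radius $\epsilon$ in the supremum norm on $Z$, then $\mathbb E|\Pi(Z)|\le\mathcal Ne^{6k\epsilon}$.*

*Proof.* To the center $\tilde g$ of each ball associate the vector $\tau_\ell=\max_Z(h_\ell-\tilde g)$. Let $\mathcal T$ be the set of these vectors. Represent each $A\in\Pi(Z)$ by a system with $|\Sigma|$ as small as possible. Distinct sets have distinct systems, so by Lemma 1 it suffices to show that this system is close. This is immediate if $\Sigma=\emptyset$.

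Otherwise put $g=\max_{\ell\in\Sigma}(h_\ell-t_\ell)$. By minimality, for each $\ell\in\Sigma$ some $y_\ell\in Z$ violates inequality $\ell$ and satisfies all the others. Thus $g(y_\ell)=h_\ell(y_\ell)-t_\ell\ge0$. Since $g<0$ on $A$, the function $g$ is an envelope. Moreover $h_\ell-g\le t_\ell$ on $Z$, with equality at $y_\ell$. Hence

$$t_\ell=\max_Z(h_\ell-g)\qquad\text{for all }\ell\in\Sigma.$$

Replacing $g$ by a center within distance $\epsilon$ changes the right-hand side by at most $\epsilon$. ☐

The last identity recovers the thresholds from their envelope by the $c$-transform of optimal transport.

### 3.1 Estimating Cardinality

**Theorem 1.** *Let $Y\subseteq\mathbb R^k$ be finite, of diameter at most $n$, where $n\ge1$. If $Y$ satisfies one of the three models and $u$ is a random offset, then $\mathbb E|\mathcal{CC}^u(Y)|\le b$, where*

$$b=\begin{cases}(4n)^d\exp\big(160\,(wk)^{d/(d+1)}\big)&\text{in model (D)},\\[2pt] (C\Lambda)^d\exp\big(C(\Lambda k)^{d/(d+2)}\big)&\text{in model (S)},\\[2pt] (4n)^d\exp\big(C(wk)^{(d-1)/(d+1)}\big)&\text{in model (A)},\end{cases}$$

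*and $C$ depends only on $d$.*

*Proof.* Independently of $u$, choose a maximal subset $Y_0\subseteq Y$ with pairwise distances greater than $1$. For $x\in Y_0$ put $Z_x=Y\cap B(x,2w)$. A cube that meets $Y$ meets some $B(x,1)$ with $x\in Y_0$, and is then contained in $B(x,2w)$. Hence $\mathcal{CC}^u(Y)\subseteq\bigcup_x\Pi(Z_x)$. We prove the stronger estimate

$$\sum_{x\in Y_0}\mathbb E|\Pi(Z_x)|\le b.\tag{1}$$

The first factor of $b$ bounds $|Y_0|$. In (D), iterated doubling covers $Y$ by at most $(4n)^d$ balls of radius at most $1/2$. In (S), we divide $[-1,1]^d$ into cubes of Euclidean diameter at most $1/\Lambda$, whose images have diameter at most $1$. In (A), comparing volumes inside the subspace gives $|Y_0|\le(2n+1)^d$.

It remains to bound $\mathbb E|\Pi(Z)|$ for $Z=Z_x$ by the second factor. The constant $C$ may increase from line to line.

*Model (D).* We use the chaining argument of Kolmogorov and Tikhomirov. Put $r_j=4w2^{-j}$. By doubling, there are sets $V_j\subseteq Z$ with $|V_j|\le2^{jd}$ such that every point of $Z$ is within $r_j$ of $V_j$. Every envelope $g$ is $1$-Lipschitz and satisfies $|g|\le r_0$ on $Z$. Record the integers

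$$\lfloor g(y)/r_j\rfloor,\qquad y\in V_j,\quad 0\le j\le J.$$

The entry at level $0$ has at most three possible values. For $y\in V_j$ with $j\ge1$, fix $y'\in V_{j-1}$ within distance $r_{j-1}=2r_j$. If the entry of $y'$ is $q$, then $g(y)/r_j\in[2q-2,2q+4)$, so the entry of $y$ has at most six possible values. As $d\ge1$, there are at most $6^{2\cdot2^{Jd}}\le\exp(4\cdot2^{Jd})$ records.

Two envelopes with the same record differ by at most $3r_J$ on $Z$. Lemma 2 gives

$$\log\mathbb E|\Pi(Z)|\le4\cdot2^{Jd}+18\,(4wk)\,2^{-J}.$$

Choose $J\ge0$ with $2^J\le(4wk)^{1/(d+1)}<2^{J+1}$. The right-hand side is at most $40(4wk)^{d/(d+1)}\le160(wk)^{d/(d+1)}$.

*Model (S).* Extend an envelope $g$ to $\mathbb R^k$ by its defining formula. The function $g\circ F$ is $\Lambda$-Lipschitz and vanishes somewhere on $[-1,1]^d$. Each function $\pm F_i(z)+\Lambda|z|^2/2$ is convex. Therefore

$$z\mapsto g(F(z))+\Lambda|z|^2/2$$

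is convex, bounded by $C\Lambda$ and $C\Lambda$-Lipschitz. Apply Proposition 1, subtract the quadratic term, and evaluate at a fixed preimage of each point of $Z$. For $\epsilon\le\Lambda$, this covers the envelopes by at most $\exp(C(\Lambda/\epsilon)^{d/2})$ balls of radius $\epsilon$. Lemma 2 with $\epsilon=\Lambda(\Lambda k)^{-2/(d+2)}$ gives the claim.

*Model (A).* Let $E$ be the subspace and put $W=E\cap B(x,2w)$. Since $Z\subseteq W$, we have $|\Pi(Z)|\le|\Pi(W)|$. Represent $P\in\Pi(W)$ by a system with $|\Sigma|$ as small as possible. For $\ell\in\Sigma$, some $y_\ell\in W$ violates only inequality $\ell$. The segment from a point of $P$ to $y_\ell$ lies in $W$ and satisfies all the other inequalities. It stays in $P$ until $h_\ell$ reaches $t_\ell$, so

$$t_\ell=\sup_Ph_\ell\qquad\text{for all }\ell\in\Sigma.$$

By John (1948), the direction space of $E$ has a Euclidean norm lying between $\|\cdot\|$ and $\sqrt d\,\|\cdot\|$. For $\epsilon\le w$, Proposition 1 thus provides at most $\exp(C(w/\epsilon)^{(d-1)/2})$ sets $\tilde P$, independent of $u$, such that every nonempty convex subset of $W$ is within Hausdorff distance $\epsilon$ of one of them.

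Let $\mathcal T$ consist of the vectors $(\sup_{\tilde P}h_\ell)_\ell$. Each $h_\ell$ is $1$-Lipschitz, so the system chosen for $P$ is close. Lemma 1 with $\epsilon=w(wk)^{-2/(d+1)}$ completes the proof. ☐

### 3.2 Construction via Refinement

Exponentially many cubes may still meet $Y$, so we cannot list the cubes and remove repetitions afterwards. Algorithm 1 processes one axis at a time and merges equal sets as soon as they appear. This is why we bounded $\Pi(Z)$, which contains the intermediate sets too.

**Algorithm 1** Full cubical cover via refinement

```
Require: A finite set Y in R^k, an overlap p, an offset u.
Ensure:  The cover CC^u(Y).
  Y0 ← greedy maximal subset of Y with pairwise distances > 1
  Out ← ∅
  for x in Y0 do
      Cur ← { Y ∩ B(x, 2w) }
      for i = 1, ..., k do
          Cur ← { {y ∈ A : y_i ∈ I} : A ∈ Cur,
                  I an interval of axis i meeting [x_i − 1, x_i + 1] }
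          Remove empty sets and repetitions from Cur
      end for
      Out ← Out ∪ Cur
  end for
  return Out
```

**Theorem 2.** *Algorithm 1 returns $\mathcal{CC}^u(Y)$ for every offset. Under the hypotheses of Theorem 1, it uses $O(wkNb)$ elementary operations in expectation. For fixed $p$ and $q$, and any deterministic polynomial-time clustering rule, the nodes of $\mathcal M$ and the numbers $\beta_0,\dots,\beta_q$ can be computed in expected time $b\cdot\mathrm{poly}$.*

*Proof.* When the inner loop ends, the current family consists of the nonempty sets $Z_x\cap Q$, where $Q$ is a cube meeting $B(x,1)$. For these cubes $Z_x\cap Q=Y\cap Q$, and every cube meeting $Y$ occurs for some $x$. This proves correctness.

After each step the current family is contained in $\Pi(Z_x)$. Each member is intersected with at most $w+3$ intervals. If sets are stored as bit strings in a trie, forming a set and testing for repetition take $O(N)$ operations. Computing $Y_0$ and the sets $Z_x$ takes $O(kN|Y_0|)$ operations. The total is $O(wkN\sum_x|\Pi(Z_x)|)$, and (1) applies.

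Clustering each preimage gives at most $N|\mathcal{CC}^u(Y)|$ nodes. Testing every subset of $X$ with at most $q+2$ points against each node gives the $(q+1)$-skeleton of $\Delta$. The cost is $|\mathcal{CC}^u(Y)|\cdot\mathrm{poly}$. This skeleton has polynomial size, and by Proposition 2 Gaussian elimination yields the Betti numbers. ☐

**Remark 1.** Implementations often keep one copy of a node for every cube that produces it. These multiplicities can also be recovered. Attach the count $1$ to the initial set, pass counts to intersections, and add them when merging. The final count of a cover set $A$ is exact in any run for which $A$ meets $B(x,1)$.

### 3.3 Sharpness of the Exponents

From now on $p$ is rational and $d\ge2$ is an integer. Constants may depend on both. We build lenses for which a cube must make many independent binary choices.

**Definition 6.** *Let $0<\epsilon<\min(a,1/2)$ and $0\in\Omega\subseteq\mathbb R^d$. A family of $m$ switches with margin $\epsilon$ consists of functions $\phi_1,\dots,\phi_m$ on $\Omega$ and polygonal paths $\gamma_v^+,\gamma_v^-$ in $\Omega$ starting at $0$, such that for both signs:*

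1. *along $\gamma_v^\pm$, the function $\pm\phi_v$ is nondecreasing from $0$ to $a+\epsilon$;*
2. *along $\gamma_v^\pm$, we have $|\phi_{v'}|\le a-\epsilon$ for all $v'\ne v$.*

*A switch lens $F\colon\Omega\to\mathbb R^k$ lists each $\phi_v$ the same number $r\ge1$ of times, followed by auxiliary coordinates.*

We identify the paths $\gamma_v^+$ and $\gamma_v^-$ with the positive and negative literals of a Boolean variable $v$. Call an axis *idle* if one of its intervals contains all values taken by that coordinate on the paths.

**Lemma 3.** *Put $(\mu,\alpha)=(d,1)$, $(d,2)$ or $(d-1,2)$ in models (D), (S) or (A) respectively, so that $\theta=\mu/(\mu+\alpha)$. There are constants $c>0$ and $\Lambda$ with the following property. For every integer $s\ge1$, there are $m=s^\mu$ switches with margin $\epsilon=cs^{-\alpha}$, and $d$ auxiliary coordinates, such that:*

- *for every $r$, the set $F(\Omega)$ has diameter at most $w$ and satisfies the model;*
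- *all auxiliary axes are idle with probability at least $0.98$.*

*The vertices of the paths, and the values of $F$ at rational points, are rational and computable in polynomial time.*

*Proof.* Put $\kappa=\min(a,1/(100d))$.

*Models (D) and (S).* Let $\Omega=[-a-\kappa,a+\kappa]\times[0,\kappa]^{d-1}$. Divide its end $[a,a+\kappa]\times[0,\kappa]^{d-1}$ into $s^d$ cubical cells of half-side $\rho=\kappa/(2s)$, with centers $z_v^+$. Reflect in the hyperplane $z_1=0$ to get cells with centers $z_v^-$. Define

$$\phi_v(z)=\omega(z_1)+2\epsilon\,\psi\Big(\frac{z-z_v^+}{\rho}\Big)-2\epsilon\,\psi\Big(\frac{z-z_v^-}{\rho}\Big),$$

with the following choices.

- In (D), take $\epsilon=\rho/2$ and $\psi(z)=\max(0,1-\|z\|)$. Let $\omega(t)$ be the point of $[-a+\epsilon,a-\epsilon]$ nearest to $t$.
- In (S), take $\epsilon=\rho^2$ and $\psi(z)=\max(0,1-|z|^2)^2$. Let $\omega(t)=(a-\epsilon)\chi(t/a)$, where $\chi(t)=(3t-t^3)/2$ on $[-1,1]$ and $\chi(t)=\operatorname{sign}t$ elsewhere.

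In both cases $\omega=\pm(a-\epsilon)$ on the two ends, and each bump vanishes outside the interior of its cell.

The path $\gamma_v^+$ runs from $0$ to $(a,0,\dots,0)$. It then follows at most $d$ segments along cell edges to a corner of cell $v$, and finally goes straight to $z_v^+$. Since $d\ge2$, only the last segment enters the interior of a cell. Let $\gamma_v^-$ be the reflected path. Both conditions of Definition 6 follow.

The auxiliary coordinates are $z_1,\dots,z_d$. Each ranges over an interval of length at most $2a+2\kappa=w-(1-2\kappa)$, so its axis is idle with probability at least $1-2\kappa$. All are idle with probability at least $1-2d\kappa\ge0.98$. Every coordinate of $F$ has range of length at most $w$.

In (D), $\phi_v$ is continuous and is $1$-Lipschitz for $\|\cdot\|$ on each end and on the middle slab, hence on $\Omega$. Thus $F$ is an isometry, and $F(\Omega)$ is isometric to a box in $(\mathbb R^d,\|\cdot\|)$. Bisecting all sides of a ball in this box shows that its doubling dimension is at most $d$.

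In (S), $\nabla\psi$ and $\chi'$ are bounded and Lipschitz, and $\epsilon/\rho^2=1$. The gradients $\nabla\phi_v$ are therefore bounded and Lipschitz uniformly in $s$. An affine change of variables takes $\Omega$ to $[-1,1]^d$.

*Model (A).* Take the $s^{d-1}$ points $x\in\{1/(ds),\dots,s/(ds)\}^{d-1}$, and let $\xi_1,\dots,\xi_m$ be their images under inverse stereographic projection,

$$\xi(x)=\frac{(2x,\;1-|x|^2)}{1+|x|^2}.$$

Since $|x|\le1$, these are rational unit vectors with nonnegative entries, and

$$|\xi(x)-\xi(x')|^2=\frac{4|x-x'|^2}{(1+|x|^2)(1+|x'|^2)}\ge\frac1{d^2s^2}\qquad(x\ne x').$$

Thus $0\le\langle\xi_v,\xi_{v'}\rangle\le1-\eta$ for $v\neq v'$, where $\eta=1/(2d^2s^2)$.

Put $\epsilon=\kappa\eta/2$, and let $\Omega$ be the Euclidean ball of radius $a+\epsilon$ about $0$. Set $\phi_v(z)=\langle\xi_v,z\rangle$, and let $\gamma_v^\pm$ be the segment from $0$ to $\pm(a+\epsilon)\xi_v$. Condition 1 is immediate, and condition 2 holds because $(a+\epsilon)(1-\eta)\le a-\epsilon$. The auxiliary coordinates are zero, so their axes are always idle. The map $F$ is linear, and $F(\Omega)$ has diameter at most $2a+2\epsilon\le w$. ☐

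Call an axis $i$ carrying a copy of $\phi_v$ *active* if $|u_i|<\epsilon$. Call the switch $v$ *live* if it has an active copy. For a random offset the switches are live independently, and

$$\Pr(v\text{ is not live})=(1-2\epsilon)^r\le e^{-2\epsilon r}.\tag{2}$$

A cube *opens* a literal if it contains the image under $F$ of the whole corresponding path.

**Lemma 4.** *Suppose that all auxiliary axes are idle and that no $|u_i|$ equals $\epsilon$. Then there is a family of cubes, called principal, with the following properties.*

1. *On the images of the paths, the trace of any cube is contained in the trace of a principal cube.*
2. *A principal cube contains $F(0)$ and pulls back to an initial part of each path. In particular, it contains the image of the endpoint exactly when it opens the literal.*
3. *No principal cube opens both literals of a live switch.*
4. *For every truth assignment, some principal cube opens all its true literals.*

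*Proof.* On the paths, a copy of $\phi_v$ takes values in $[-a-\epsilon,a+\epsilon]$. On its axis $i$, consider the *lower* and *upper* intervals

$$I_{i,-1}=(u_i-1-a,\;u_i+a),\qquad I_{i,0}=(u_i-a,\;u_i+1+a).$$

If $u_i>\epsilon$, the lower interval contains the whole range. If $u_i<-\epsilon$, the upper one does. So every axis is idle or active.

On an active axis, the lower interval contains $[-a-\epsilon,a-\epsilon]$ but not $a+\epsilon$. The upper interval contains $[-a+\epsilon,a+\epsilon]$ but not $-a-\epsilon$. Any other interval meets the range in a subset of one of these two.

Call a cube principal if it uses an interval containing all values on each idle axis, and the lower or upper interval on each active axis. Property 1 follows.

By condition 2 of Definition 6, only active copies of $\phi_v$ can exclude points of $\gamma_v^\pm$ from a principal cube. By condition 1, the points that remain form an initial part. The cube opens $\gamma_v^+$ exactly when it uses the upper interval on every active copy of $\phi_v$. It opens $\gamma_v^-$ exactly when it uses the lower interval on every such copy. This gives properties 2–4. ☐

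**Theorem 3.** *Fix a rational $p\in(0,1)$, an integer $d\ge2$ and one of the three models, with $\Lambda$ as in Lemma 3. There is a constant $c'>0$ such that, for all large $k$, some $Y\subseteq\mathbb R^k$ in that model, with at most $k$ points and diameter at most $w$, satisfies*

$$\Pr\big(|\mathcal{CC}^u(Y)|\ge2^{c'k^\theta}\big)\ge0.9.$$

*Proof.* Use Lemma 3 with $r=\lceil1/\epsilon\rceil$ and the largest $s$ for which $mr+d\le k$. Pad the lens with zero coordinates. Since $mr=\Theta(s^{\mu+\alpha})$, we have $m=\Theta(k^\theta)$. Let $Y$ consist of the images of the $2m$ endpoints.

By (2), each switch is live with probability at least $1-e^{-2}>0.8$. By Chebyshev's inequality, at least $m/2$ switches are live with probability tending to $1$. Lemma 4 applies with probability at least $0.98$. When both events hold, truth assignments that differ on a live switch give distinct cover sets. There are thus at least $2^{m/2}$ cover sets. ☐

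The lens in this proof repeats coordinates. In model (A), ordinary random projections attain the same exponent.

**Proposition 3.** *For all large $k$ there is a finite set $X\subseteq\mathbb R^d$ of Euclidean diameter at most $w$ with the following property. If the lens consists of projections on $k$ independent uniform unit vectors and the offset is random, then the cover has $2^{\Omega(k^{(d-1)/(d+1)})}$ distinct sets with probability at least $0.9$.*

*Proof.* Take the $m=s^{d-1}$ vectors $\xi_v$ of Lemma 3. Put $\epsilon=\kappa/(16d^2s^2)$ and $X=\{\pm(a+\epsilon)\xi_v\}_v$. If a unit vector $\xi$ satisfies $(a+\epsilon)|\langle\xi,\xi_v\rangle|>a-\epsilon$, then its distance to one of $\pm\xi_v$ is less than $2\sqrt{\epsilon/a}\le1/(2ds)$. This can happen for at most one $v$.

Let $M_i\le a+\epsilon$ be the maximum of coordinate $i$ on $X$. If $|u_i|>M_i-a$, one interval of axis $i$ contains all values. If $|u_i|<M_i-a$, the lower interval omits exactly one point of $X$ and the upper interval omits exactly its antipode. In that case we say that the axis *splits* this pair.

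An axis splits pair $v$ whenever its direction $\xi$ has $(a+\epsilon)\langle\xi,\xi_v\rangle\ge a+\epsilon/2$ and $|u_i|<\epsilon/2$. This has probability $\Omega(s^{-(d-1)}s^{-2})$. Take $s=\lfloor c''k^{1/(d+1)}\rfloor$ with $c''$ small. Each pair is then unsplit with probability at most $1/20$. By Markov's inequality, at least $m/2$ pairs are split with probability at least $0.9$. Each choice of one point from every split pair gives a different cover set. ☐

### 3.4 Hardness Results

A large cover does not by itself rule out a fast algorithm for its topology. We now turn the switches into a reduction from satisfiability.

Let $\Phi$ be a formula in conjunctive normal form with $m$ variables and $M\ge1$ nonempty clauses. Take a switch lens from Lemma 3 with $m$ switches, and fix a rational $\lambda\in(0,1]$. Sample each path, in order, at $L+1$ rational points, including both ends, with Euclidean steps of length at most $\lambda/2$. We can take $L=O(1/\lambda)$.

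Define an induced subgraph $\Gamma$ of the grid $\mathbb Z^2$ as follows.

- **Hubs.** Take the columns $\{2Lj\}\times\{0,\dots,4m\}$ for $0\le j\le3M$. Join the first and last columns through $(0,-1)$, the row $\{0,\dots,6LM\}\times\{-2\}$, and $(6LM,-1)$. This joined set is the hub $H_0$. The other columns are the hubs $H_1,\dots,H_{3M-1}$, and hub indices are read modulo $3M$.
- **Branches.** Give the $2m$ literals distinct heights in $\{2,4,\dots,4m\}$. For $1\le j\le3M$ and each literal of clause $j$ modulo $M$, add the horizontal segment from column $j-1$ to column $j$ at the height of that literal.

The hubs thus form a ring around which the formula is written three times.

Define $z\colon\Gamma\to\Omega$ to be $0$ on the hubs. On a branch with vertices numbered $0,\dots,2L$, send vertex $i$ to sample number $\min(i,2L-i)$ of the path of its literal. The midpoint of the branch goes to the endpoint of the path. Finally, put

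$$X_\Phi=\{(\lambda x,z(x))\mid x\in\Gamma\}\subseteq\mathbb R^{d+2},\qquad f(\lambda x,z)=F(z).$$

Adjacent vertices are at Euclidean distance at most $\lambda\sqrt5/2$, and all other pairs are at distance at least $\lambda\sqrt2$. The single-linkage graph of radius $1.2\lambda$ is therefore exactly $\Gamma$. The construction takes time polynomial in $m$, $M$ and $k$, and does not depend on $u$.

Call an offset *good* if it satisfies the hypotheses of Lemma 4 and makes every switch live.

**Lemma 5.** *For a good offset, the Mapper complex of $X_\Phi$ is contractible if $\Phi$ is satisfiable, and is homotopy equivalent to a circle otherwise.*

*Proof.* We work with the complex $\Delta$ of Proposition 2. A single-linkage cluster of a set is contained in a cluster of any larger set. By property 1 of Lemma 4, the simplices of $\Delta$ are therefore the nonempty subsets of clusters of principal cubes.

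*Reduction to the hubs.* Choose $o_j\in H_j$ for each $j$. Define $\pi\colon X_\Phi\to\{o_j\}_j$ by sending $H_j$ to $o_j$. Send each branch vertex to the representative of the nearer end of its branch, using the left end for the midpoint.

By property 2, the preimage of a principal cube contains all hubs. If it contains a branch vertex $x$, it also contains the part of the branch from $x$ to that nearer end. So any cluster of a principal cube that contains $x$ also contains $\pi(x)$.

It follows that $\sigma\cup\pi(\sigma)$ is a simplex for every simplex $\sigma$ of $\Delta$. The straight-line homotopy from the identity to $\pi$ is then a deformation retraction onto the subcomplex $\Delta_0$ induced by the $o_j$. This is a strong collapse in the sense of Barmak and Minian (2012).

Given a principal cube, *link* $j-1$ and $j$ in the cycle $\mathbb Z/3M$ if the cube opens a literal of clause $j$ modulo $M$. The branch of an open literal is intact, and every other branch has lost its midpoint. Hence two hubs lie in one cluster exactly when links connect them.

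*Satisfiable case.* By property 4, some principal cube has all links. Then $\Delta_0$ is a full simplex.

*Unsatisfiable case.* By property 3, the literals opened by a principal cube are consistent. Some clause therefore has no open literal, and its three links are missing. Each cluster thus meets the representatives in an arc of at most $M$ consecutive indices, or not at all. Let $\mathcal A$ be the family of nonempty arcs that occur. Every literal is opened by some principal cube, so every pair of consecutive indices lies in a member of $\mathcal A$.

The complex $\Delta_0$ is covered by the full simplices on the members of $\mathcal A$. The circle $\mathbb R/3M\mathbb Z$ is covered by the corresponding closed arcs. These have integer endpoints and are shorter than half the circle. Any nonempty intersection of them is therefore an arc, possibly a point, with integer endpoints. The two covers have the same nerve, and all their nonempty intersections are contractible. By the Nerve Theorem, $\Delta_0\simeq S^1$. ☐

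We first apply the reduction to the anchored grid.

**Theorem 4.** *Fix a rational $p\in(0,1/2]$. Consider single-linkage Mapper with the anchored cover $\mathcal{CC}_Y^{2,p}$, for point clouds in $\mathbb R^4$ and linear lenses $\mathbb R^4\to\mathbb R^k$ of rank at most two.*

1. *For every $k$, the cover can have $2^k$ distinct sets.*
2. *It is NP-hard to distinguish a contractible $\mathcal M$ from $\mathcal M\simeq S^1$.*
3. *The number $\beta_1$ can be computed in time $2^k\,\mathrm{poly}$. Under SETH, it cannot be computed in time $(2-\eta)^k\,\mathrm{poly}$ for any $\eta\in(0,1)$.*

*Proof.* Use model (A) of Lemma 3 with $d=2$, $s=m$ and $r=1$, and omit the zero coordinates, so that $k=m$. The offset $u=0$ is good.

To fix the bounding box, attach to column $0$ one horizontal dead end for each literal, pointing left at the height of that literal. Along it, let $z$ move from $0$ to $\pm\xi_v$ on a straight line, in steps of length at most $\lambda/2$. Since $a+\epsilon\le1$, every lens coordinate now has minimum $-1$ and maximum $1$. The anchored cover with two intervals thus uses $(-1-a,a)$ and $(-a,1+a)$ on each axis. Its cubes are exactly the principal cubes, and their $2^k$ traces on the path endpoints are distinct. This proves part 1.

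Each principal cube is convex and contains $0$, so its preimage meets a dead end in an initial part. Extend $\pi$ by sending the dead ends to $o_0$. The proof of Lemma 5 then applies unchanged. We obtain a polynomial-time reduction from satisfiability in which $k$ equals the number of variables. This gives part 2 and the lower bound in part 3.

For the upper bound, cluster the preimages of the $2^k$ cubes and compute the $2$-skeleton of $\Delta$ as in Theorem 2. ☐

**Corollary 1.** *In the setting of Theorem 4, some subcover with at most $N^3$ sets always gives the same $\beta_1$ as the full cover. Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm always finds a subcover with the same $\beta_1$.*

*Proof.* For each simplex of $\Delta$ with at most three vertices, keep one cover set that produces it. This subcover has at most $N^3$ sets and preserves the $2$-skeleton of $\Delta$. A subcover found in polynomial time has polynomial size, so its $\beta_1$ can be computed in polynomial time. The second claim now follows from Theorem 4. ☐

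This applies to proximity-net with any deterministic polynomial-time rule for choosing the next point. Our last result shows that, with random offsets, the exponent in Theorem 2 is optimal among all algorithms.

**Theorem 5.** *Assume rETH. Fix a rational $p\in(0,1)$, an integer $d\ge2$ and one of the three models, with $\Lambda$ as in Lemma 3. Consider single-linkage Mapper with a random offset, for point clouds in $\mathbb R^{d+2}$ whose lens image satisfies the model and has diameter at most $w$.*

1. *No algorithm always computes $\beta_1$ correctly and has expected running time $2^{o(k^\theta)}\,\mathrm{poly}$ on every such input.*
2. *No algorithm with running time $2^{o((k/\log k)^\theta)}\,\mathrm{poly}$ computes $\beta_1$ correctly with probability at least $2/3$ on every such input.*

*Expectations and probabilities are over the offset and the random choices of the algorithm.*

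*Proof.* Let $\Phi$ be a 3-CNF formula with $m_0\ge2$ variables and $O(m_0^3)$ clauses. Put $s=\lceil m_0^{1/\mu}\rceil$, and add unused variables to reach $m=s^\mu\le2^\mu m_0$. For an integer $R\ge1$, construct $X_\Phi$ with $r=\lceil R/\epsilon\rceil$. By Lemma 3 and (2),

$$k=mr+d=O(Rm^{1/\theta}),\qquad\Pr(u\text{ is good})\ge0.98\,(1-e^{-2R})^m.$$

For a good offset, Lemma 5 shows that $\beta_1=0$ exactly when $\Phi$ is satisfiable. Goodness is tested by comparing the $u_i$ with polynomially many rational numbers. For an auxiliary axis, we compare its intervals with the two extreme values of that coordinate on the paths. The test takes expected polynomial time.

For part 1, let $\zeta>0$. Choose a constant $R$ so large that the probability of a good offset is at least $0.98\cdot2^{-\zeta m_0}$. Then $k^\theta=O(m_0)$. Draw offsets until a good one appears, and run the supposed algorithm with it.

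Conditioning on an event multiplies an expected running time by at most the reciprocal of the event's probability. The whole procedure therefore decides $\Phi$ in expected time $2^{\zeta m_0+o(m_0)}$. Stopping it after $O(2^{2\zeta m_0})$ steps gives a bounded-error algorithm. As $\zeta$ is arbitrary, this contradicts rETH.

For part 2, take $R=\lceil\log(100m)\rceil$. The offset is good with probability at least $0.97$. Also $m\le k=O(m^{1/\theta}\log m)$, so $(k/\log k)^\theta=O(m_0)$. One run of the supposed algorithm decides $\Phi$ with probability at least $2/3-0.03>0.6$, in time $2^{o(m_0)}$. Taking the majority of a constant number of independent runs contradicts rETH. ☐

**Remark 2.** The hardness does not come from coarse sampling, since $\lambda$ may be arbitrarily small compared with the overlap. It also begins exactly in degree one. For single linkage, $\beta_0$ is the number of components of the graph formed by those linkage edges whose two ends lie in a common cube. This condition can be checked axis by axis in polynomial time.

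## References

M. Adamaszek and J. Stacho. Complexity of simplicial homology and independence complexes of chordal graphs. *Computational Geometry*, 57:8–18, 2016.

Anonymous. A scalable approach for Mapper via efficient spatial search. Manuscript under double-blind review, n.d.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5):753–782, 1998.

I. Bárány and A. M. Vershik. On the number of convex lattice polytopes. *Geometric and Functional Analysis*, 2(4):381–393, 1992.

J. A. Barmak and E. G. Minian. Strong homotopy types, nerves and collapses. *Discrete & Computational Geometry*, 47(2):301–328, 2012.

A. Björner. Topological methods. In *Handbook of Combinatorics*, pages 1819–1872. Elsevier, 1995.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17(3):393–398, 1976.

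J.-A. Bulauan and J. R. Manzanares. Exact and approximate range queries in Ball Mapper. arXiv:2601.01405, 2026.

M. Carrière and B. Michel. Statistical analysis of Mapper for stochastic and multivariate filters. *Journal of Applied and Computational Topology*, 6:331–369, 2022.

M. Carrière, B. Michel, and S. Oudot. Statistical analysis and parameter selection for Mapper. *Journal of Machine Learning Research*, 19(12):1–39, 2018.

A. Choudhary, M. Kerber, and S. Raghvendra. Improved approximate Rips filtrations with shifted integer lattices and cubical complexes. arXiv:2105.05151, 2021.

H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén. Exponential time complexity of the permanent and the Tutte polynomial. *ACM Transactions on Algorithms*, 10(4), 2014.

T. K. Dey, F. Mémoli, and Y. Wang. Multiscale Mapper: topological summarization via codomain covers. In *Proceedings of the 27th ACM-SIAM Symposium on Discrete Algorithms*, 2016.

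P. Dłotko. Ball Mapper: a shape summary for topological data analysis. arXiv:1901.07410, 2019.

C. H. Dowker. Homology groups of relations. *Annals of Mathematics*, 56(1):84–95, 1952.

H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2):367–375, 2001.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204. Interscience, 1948.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14(2):3–86, 1959.

F. Russold. The complexity of computing homology and homotopy groups of finite topological spaces. arXiv:2612.05892, 2026.

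G. Singh, F. Mémoli, and G. Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. In *Eurographics Symposium on Point-Based Graphics*, pages 91–100, 2007.
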